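# NON-RECTANGULARITY AND THE EXACT PRICE OF ANARCHY OF ROBUST NASH-COURNOT ROUTING GAMES

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider splittable routing games in which the players minimize their worst-case costs, with uncertainty in both the link costs and the opponents' strategies. Link costs are separable and linear in a parameter from a compact convex set $U\subset R^r_+$. The strategy uncertainty may have any size, but must satisfy a domination condition that covers additive balls, rerouting budgets and unobserved opponents. The social cost is the sum of the worst-case costs. We determine the largest possible price of anarchy exactly, for every $U$ and every class of cost functions meeting mild conditions. It depends on $U$ only through the factor $\kappa$ by which $U$ must be dilated to dominate its bounding box. For polynomials of degree at most $p$ with nonnegative coefficients it equals $(1+\Phi)^p$, where $\Phi^{p+1}=\kappa(1+\Phi)^p$. The matching examples use player-specific strategy uncertainty. For the same polynomials, cost uncertainty alone already gives the order $\kappa^p$ when $p$ is fixed. With known costs and small players, additive strategy uncertainty raises the classical nonatomic bound to exactly its $p$th power.

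**Key words:** *price of anarchy, robust Nash-Cournot equilibria, uncertainty set, rectangularity, splittable routing*

**Mathematics Subject Classification:** *90B18, 90C17, 91A10, 91A43*

## 1 Introduction

Let the players in $\mathcal N=\{1,\dots,n\}$ send traffic over a finite set $\mathcal M$ of links. Each player has a positive demand and may split it among its admissible routes, which are sets of links. In a *network game* these are all the paths from its origin to its destination. A strategy profile $\mathbf v$ gives Player $k$ a vector $v^k\in R_+^{\mathcal M}$ of link flows. We write $v=\sum_k v^k$ and $v^{-k}=v-v^k$, and $\mathbf v^{-k}$ for the opponents' strategies.

The unit cost $t_a(s;\theta)$ of link $a$ depends on its load $s$ and on an unknown parameter $\theta\in U$. Player $k$ can only locate $v^{-k}$ in a set $V_k(\mathbf v^{-k})$, and therefore minimizes

$$\tilde f_k(\mathbf v)=\max\Big\{\sum_{a\in\mathcal M}v_a^k\,t_a(v_a^k+z_a;\theta)\ \Big|\ \theta\in U,\ z\in V_k(\mathbf v^{-k})\Big\}.\tag{1.1}$$

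A profile at which every player minimizes (1.1) is a *robust Nash-Cournot equilibrium*.

Building on robust games [1, 10], Han, Lo, Sun and Yang [9] studied this notion for linear, possibly nonseparable, costs on parallel links. For Euclidean uncertainty in the strategies, they bounded the ratio of the nominal equilibrium cost to the nominal optimum. Their bound contains a term that depends on the radii and on the equilibrium itself. Some dependence on the amount of uncertainty is unavoidable for this ratio, because players abandon a cheap link if they fear it enough. The ratio thus mixes the cost of caution with the cost of selfishness.

To isolate the second, we compare an equilibrium with the best profile for the same cautious players. Let

$$\tilde Z(\mathbf v)=\sum_{k\in\mathcal N}\tilde f_k(\mathbf v),\qquad \tilde Z_s=\inf_{\mathbf w}\tilde Z(\mathbf w).$$

The *price of anarchy* (PA) is the supremum of $\tilde Z(\mathbf v)/\tilde Z_s$ over all equilibria $\mathbf v$. The cost actually incurred never exceeds $\tilde Z(\mathbf v)$, so a bound on the PA also bounds the nominal ratio once $\tilde Z_s$ is known.

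In this paper we find the worst-case PA under both kinds of uncertainty at once. We assume separable costs that are linear in $\theta$ (Assumption 2.1) and a domination condition on the sets $V_k$ (Assumption 2.2). Theorem 3.1 shows that the worst-case PA depends on $U$ through a single number $\kappa\ge1$, which equals $1$ for a box. This is an equality for each individual set $U$. For polynomials of degree at most $p$ with nonnegative coefficients, the value is

$$(1+\Phi)^p,\qquad\text{where } \Phi>0 \text{ solves } \Phi^{p+1}=\kappa(1+\Phi)^p.\tag{1.2}$$

The matching examples have one origin-destination pair, arbitrarily small players and player-specific sets $V_k$.

We then show that each kind of uncertainty is harmful on its own for these polynomial costs, even if all players face the same uncertainty. These examples use prescribed admissible routes. Cost uncertainty alone gives a PA of order $\kappa^p$ for fixed $p$. With known costs and small players, the Euclidean ball of [9] raises the nonatomic bound to its $p$th power, and no additive uncertainty does worse.

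Under complete information, the exact PA is known for nonatomic players [14], for atomic splittable players [16] and for weighted unsplittable players [2, 3, 6]. The last value is (1.2) with $\kappa=1$. So strategy uncertainty can make arbitrarily small players as inefficient as large unsplittable ones. Under uncertainty, Nikolova and Stier-Moses [13] showed that the nonatomic bounds persist in a mean-risk model with flow-independent standard deviations. The bounds of Meir and Parkes [12], Sekar et al. [17] and Kleer and Schäfer [11] depend on the relative size of the perturbations. Feik et al. [8] exhibit settings in which suitably calibrated strategic robustness leads to the social optimum. Unbounded inefficiency under a maximum-type objective is known for bottleneck routing [4]. We know of no earlier exact PA for general uncertainty sets.

Some of our tools come from earlier work. Recording a game by its link loads, and rebuilding a worst case from such a record, follows the smoothness method [6, 15]. The equation in (1.2) also arises for approximate equilibria of weighted games [7]. Geometric parameters of uncertainty sets were used in adaptive optimization by Bertsimas, Goyal and Sun [5].

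Section 2 states the assumptions, Section 3 proves the main theorem, and Section 4 treats particular uncertainty models. Section 5 concludes.

## 2 Preliminaries

### 2.1 The Uncertainty Model

Throughout, $e$ is a vector of ones and inequalities between vectors are componentwise.

**Assumption 2.1.**

(a) $\mathcal C$ is a convex cone of nonnegative, nondecreasing, continuously differentiable functions on $R_+$. It contains the functions $1$ and $s$, and it contains $\ell-\ell(0)$ whenever it contains $\ell$.

(b) $t_a(s;\theta)=\sum_{j=1}^r\theta_j t_{aj}(s)$ with $t_{aj}\in\mathcal C$.

(c) $U\subset R^r_+$ is compact and convex, and $\max_{\theta\in U}\theta_j=1$ for every $j$.

The last condition in (c) is a normalization, since constants can be absorbed in the $t_{aj}$. A cost component that is known exactly corresponds to a coordinate fixed at $1$. We put $\ell(s)=\ell(0)$ for $s<0$. The cone of polynomials of degree at most $p\ge1$ with nonnegative coefficients is denoted by $\mathcal P_p$.

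**Assumption 2.2.**

(a) $V_k(\mathbf v^{-k})$ is compact and contains $v^{-k}$.

(b) (Domination) For all profiles $\mathbf v,\mathbf w$ and each $z\in V_k(\mathbf v^{-k})$, there is $\hat z\in V_k(\mathbf w^{-k})$ with $z\le\hat z+v^{-k}$.

In words, what a player fears at $\mathbf v$ is covered by what it fears at $\mathbf w$ together with the traffic actually present at $\mathbf v$. The following models qualify, whatever their size.

(i) *Additive uncertainty:* $V_k=v^{-k}+B_k$, where $B_k$ is compact and contains $0$. This includes Assumption 3.1(a) of [9].

(ii) *Rerouting budgets:* at most $\rho_k$ units of the opponents' traffic may move to other admissible routes.

(iii) *Deviating groups:* one group of opponents from a given list may switch to a joint strategy from a given compact set. The list may consist of all groups of bounded size, or of the single group of unobserved opponents.

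In (i), use the same perturbation at both profiles. In (ii) and (iii) we have $z\le v^{-k}+\gamma$, where $\gamma$ is the flow on the new routes, and the same opponents can create $\gamma$ starting from $\mathbf w$.

By Assumption 2.2(a), the cost actually incurred satisfies

$$Z(v;\theta):=\sum_{a\in\mathcal M}v_at_a(v_a;\theta)\le\tilde Z(\mathbf v)\qquad\forall\,\theta\in U.\tag{2.3}$$

### 2.2 The Degree of Non-rectangularity

The top corner of the bounding box of $U$ is $e$.

**Definition 2.3.** The *degree of non-rectangularity* of $U$ is the least $\kappa$ such that $e\le\kappa\theta^\circ$ for some $\theta^\circ\in U$.

Let $h(\pi)=\max_{\theta\in U}\pi^\top\theta$. By the minimax theorem,

$$\frac1\kappa=\max_{\theta\in U}\min_j\theta_j=\min\{h(\pi)\mid\pi\ge0,\ e^\top\pi=1\}.\tag{2.4}$$

Some examples follow.

- A box has $\kappa=1$.
- A centrally symmetric subset of $R^r_+$, such as an ellipsoid, has $\kappa\le2$, because twice its center dominates all its points.
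- The convex hull of $N$ scenarios has $\kappa\le N$.
- The nonnegative part of the Euclidean unit ball has $\kappa=\sqrt r$.
- The *budget set* $\{\theta\in[0,1]^r\mid e^\top\theta\le\Gamma\}$, with $1\le\Gamma\le r$, has $\kappa=r/\Gamma$.

**Definition 2.4.** A *sample* is a finite family of entries $(\ell_i,x_i,y_i,u_i)\in\mathcal C\times R^3_+$. Its totals are

$$F=\sum_iy_i\ell_i(x_i+u_i),\quad X=\sum_ix_i\ell_i(x_i),\quad Y=\sum_iy_i\ell_i(y_i),\quad Y'=\sum_iy_i\ell_i(u_i).$$

We let $R(\mathcal C,\kappa)\in[1,\infty]$ be the supremum of $F/\max\{Y,Y'\}$ over all samples with $F>0$ and $X\le\kappa F$.

This number involves no network, no players and no uncertainty set. One should think of $x_i$ as an equilibrium load, $y_i$ as an optimal load and $u_i$ as a load feared at the optimum.

## 3 The Price of Anarchy under Joint Uncertainty

**Theorem 3.1.** *Let $\mathcal C$ and $U$ satisfy Assumption 2.1, and let $\kappa$ be the degree of non-rectangularity of $U$. The supremum of the PA over all games with these data that satisfy Assumption 2.2 equals $R(\mathcal C,\kappa)$.*

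*The supremum is approached by acyclic network games with a single origin-destination pair. In these games all players have the same arbitrarily small demand, and each set $V_k$ consists of at most two feasible flows of the opponents.*

We prove the upper bound in Subsection 3.1 and the lower bound in Subsections 3.2 and 3.3.

### 3.1 The Upper Bound

Let $\mathbf v$ be an equilibrium and $\mathbf w$ any profile. Suppose that Player $k$ alone switches to its strategy in $\mathbf w$, and let $(\theta^k,z^k)$ attain its worst-case cost after this switch. Choose $\hat z^k\in V_k(\mathbf w^{-k})$ with $z^k\le\hat z^k+v^{-k}$. For each pair $(k,a)$ with $w_a^k>0$, form the entry

$$\ell=\frac{w^k_a}{w_a}\,t_a(\cdot\,;\theta^k),\qquad x=v_a,\qquad y=w_a,\qquad u=(w_a^k+\hat z^k_a)_+.$$

We have $w_a^k+z_a^k\le x+u$, so the equilibrium condition gives

$$\tilde Z(\mathbf v)\le\sum_k\sum_aw_a^k\,t_a(w_a^k+z_a^k;\theta^k)\le F.$$

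Both $(\theta^k,w^{-k})$ and $(\theta^k,\hat z^k)$ are scenarios of Player $k$ at $\mathbf w$. Hence $Y\le\tilde Z(\mathbf w)$ and $Y'\le\tilde Z(\mathbf w)$. Finally, $\theta^k\le e\le\kappa\theta^\circ$, and the weights $w_a^k/w_a$ on each link sum to one. By (2.3),

$$X\le\kappa Z(v;\theta^\circ)\le\kappa\tilde Z(\mathbf v)\le\kappa F.\tag{3.5}$$

Definition 2.4 now shows that the PA is at most $R(\mathcal C,\kappa)$.

### 3.2 Realizing a Sample with Two Routes per Player

For $g\in\{1,2\}$, write $g'$ for the other index.

**Lemma 3.2.** *Take a sample with rational $x_i,y_i$ and a positive rational probability vector $\pi\in R^r$. There are integers $D,L$ and disjoint link sets $E_1,E_2$, in which every link has a label $(i,j)$ and the cost $\theta_j\ell_i(s)/L$, with the following property.*

*For arbitrarily small $\epsilon>0$ there are two groups of players of demand $\epsilon$, each group having total demand $D$. Each Player $k$ of group $g$ has a type $j(k)\in\{1,\dots,r\}$ and two routes $P_k\subseteq E_g$ and $Q_k\subseteq E_{g'}$, such that:*

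(a) *$P_k$ has $Lx_i\pi_j$ links of label $(i,j)$, for all $i$ and $j$;*

(b) *$Q_k$ has $Ly_i$ links of label $(i,j(k))$, for all $i$, and no other links;*

(c) *if group $g$ uses its routes $P_k$, it puts load $x_i$ on each link of label $(i,j)$ in $E_g$;*

(d) *if group $g$ uses its routes $Q_k$, it puts load $y_i$ on each link of label $(i,j)$ in $E_{g'}$.*

*Proof.* Choose a positive integer $D$ that is at least every $x_i$ and every $y_i/\pi_j$. Choose $L$ so that all the numbers $L\pi_j$, $Lx_i\pi_j$ and $Ly_i$ are integers. Put $LD\pi_j$ links of label $(i,j)$ in each $E_g$.

Give type $j$ to a fraction $\pi_j$ of each group. Among the players of one type and group, let all pairs of routes satisfying (a) and (b) occur equally often. This is possible when $D/\epsilon$ is a sufficiently divisible integer.

A link of label $(i,j)$ in $E_g$ then lies on a fraction $x_i/D$ of the routes $P_k$ of group $g$. Such a link in $E_{g'}$ lies on a fraction $y_i/(D\pi_j)$ of the routes $Q_k$ of its type-$j$ members, whose total demand is $D\pi_j$. This gives (c) and (d). □

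A player who can split its flow can also hedge between scenarios. To rule out every deviation, we look for one worst-case scenario in which all other routes are expensive.

**Lemma 3.3.** *Let a player of demand $\epsilon$ use a single route $P$, and let $(\theta,z)$ with $z\ge0$ attain its worst-case cost. Suppose that $c(s)=\sum_{a\in P}t_a(z_a+s;\theta)$ is $\Lambda$-Lipschitz on $[0,\epsilon]$, and that every other admissible route $P'$ satisfies*

$$\sum_{a\in P'}t_a(z_a;\theta)\ge c(\epsilon)+\Lambda\epsilon.$$

*Then the player is playing a best response.*

*Proof.* The scenario $(\theta,z)$ is still possible after a deviation. If an amount $\sigma$ leaves $P$, monotonicity of the costs shows that the player pays, in this scenario, at least

$$(\epsilon-\sigma)\big(c(\epsilon)-\Lambda\sigma\big)+\sigma\big(c(\epsilon)+\Lambda\epsilon\big)\ge\epsilon\,c(\epsilon).$$

The right side is its present worst-case cost. □

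### 3.3 The Lower Bound

Two requirements conflict. To gain the factor $\kappa$, a player's equilibrium cost must be spread over the coordinates of $\theta$ in the proportions $\pi$ that solve (2.4). To keep the player away from $Q_k$, its worst-case parameter must have $\theta_{j(k)}$ close to $1$. We reconcile them with a second scenario for the opponents. It is slightly more costly than the true one, and its cost is concentrated on the coordinate $j(k)$.

*Step 1: preparing the sample.* Fix $0<R'<R(\mathcal C,\kappa)$ and a sample with $X\le\kappa F$ and $F>R'\max\{Y,Y'\}$. Replace each entry by the two entries

$$(\ell_i-\ell_i(0),x_i,y_i,u_i)\qquad\text{and}\qquad(\ell_i(0),0,y_i,u_i).$$

This preserves $F,Y,Y'$ and does not increase $X$. Afterwards $\ell_i(0)=0$ whenever $x_i>0$.

Add an entry $(\ell,0,1,1)$, where $\ell$ is a small positive constant. Then $X<\kappa F$, and still $F>R'\max\{Y,Y'\}$. By continuity we may make all $x_i,y_i$ rational, keeping the zero $x_i$ equal to zero. By (2.4), there are a positive rational probability vector $\pi$ and a number $K$ such that

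$$h(\pi)X<K<F,\qquad R'\max\{Y,Y'\}<K.\tag{3.6}$$

Apply Lemma 3.2, and call its players the *main players*. Let $\eta>0$ be small. Add to each $P_k$ a new link $b_k$ of cost $\theta_{j(k)}\eta s$. The links in $E_1\cup E_2$ and the links $b_k$ are the *core links*.

*Step 2: the network.* Take an origin $o$ and a destination $o'$. Make the core links node-disjoint arcs and number them. Add the following arcs, where a *free* arc has cost zero.

- *Connectors.* Complete each $P_k$ and $Q_k$ to an $o$–$o'$ path that visits its core links in increasing order. Use new arcs for this, said to be *owned* by $k$, each of cost $(e^\top\theta)\eta(1+s)$.
- *Two hubs.* These are arcs $(o,o_1)$ and $(o_2,o')$, with the same cost as a connector. Free arcs lead from $o_1$ to $o_2$, from $o_1$ to both ends of every core link, and from these ends to $o_2$.
- *$M$ parking arcs.* These are new node-disjoint arcs of cost $(e^\top\theta)\eta s$. Free arcs lead from $o$ to each tail, from each head to $o'$, and from the head of each parking arc to the tail of the next.

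The network is acyclic and has two further properties. First, each core link and each connector lies on an $o$–$o'$ path whose other arcs are hubs or free arcs. We call this its *access path*. Second, since $P_k$ and $Q_k$ share no core link, any other $o$–$o'$ path contains a hub, a parking arc or a connector not owned by $k$.

Add *auxiliary players* of demand $\epsilon$ and total demand $D'$. Every player may use every $o$–$o'$ path.

*Step 3: the uncertainty sets.* An auxiliary player has $V_k=\{v^{-k}\}$. For a main Player $k$ of group $g$, define an $o$–$o'$ flow $\gamma^k$ of value $D'+D-\epsilon$ that sends

- $u_i$ along the access path of each link of $Q_k$ with label $(i,j(k))$;
- $K/\eta$ along the access path of $b_k$;
- $F/\eta$ along the access path of each connector not owned by $k$;
- $F/\eta$ along the path $o,o_1,o_2,o'$;
- the remainder along the path that passes through all the parking arcs.

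Choose $D'\ge2$, a multiple of $\epsilon$, so large that every remainder is at least $F/\eta$. Then choose $M\ge(D')^2$. Put

$$V_k(\mathbf v^{-k})=\{v^{-k},\ v^{(g')}+\gamma^k\},$$

where $v^{(g')}$ is the total flow of group $g'$. We call the second element the *threat*. It arises when the auxiliary players and the rest of group $g$ jointly switch to $\gamma^k$. So it is feasible, and Assumption 2.2 holds by model (iii).

*Step 4: the equilibrium.* In the profile $\mathbf v$, each main player uses $P_k$. Each auxiliary player splits its demand evenly over the $M$ paths that contain exactly one parking arc.

Below, $o(1)$ denotes a quantity that tends to zero as $\epsilon,\eta\to0$, uniformly in $k,\theta,D'$ and $M$. Note that the numbers of arcs on $P_k$ and $Q_k$ do not depend on these parameters.

Consider a main player of type $j$ in group $g$. Under the true flows, the unit cost of $P_k$ is

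$$X\pi^\top\theta+o(1)\le h(\pi)X+o(1).$$

Under the threat, the links of $P_k\cap E_g$ carry only the player's own flow $\epsilon$, and their cost functions vanish at zero. The link $b_k$ carries $K/\eta+\epsilon$. The unit cost of $P_k$ is therefore $K\theta_j+o(1)$.

By (3.6), for small $\epsilon$ and $\eta$ the worst case is attained by the threat together with some $\theta$ having $\theta_j=1-o(1)$. In the notation of Lemma 3.3, $c(\epsilon)=K+o(1)$, and $\Lambda$ stays bounded.

In this scenario the opponents put load $x_i+u_i$ on each link of $Q_k$ with label $(i,j)$. So $Q_k$ costs at least $\theta_jF$. Every path other than $P_k$ and $Q_k$ contains an arc of slope $(e^\top\theta)\eta$ and load at least $F/\eta$, so it also costs at least $\theta_jF$. Since $F>K$, Lemma 3.3 applies for small $\epsilon$ and $\eta$.

Now consider an auxiliary player. Its worst-case parameter maximizes $e^\top\theta$. Fix this $\theta$ and measure costs in units of $(e^\top\theta)\eta$. Suppose that the player puts flows $f_1,\dots,f_M$ on the parking arcs and sends $f_0$ along paths without parking arcs. Each such path begins with a hub or a connector, so the player pays at least

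$$f_0+\sum_{l=1}^Mf_l\Big(f_l+\frac{D'-\epsilon}{M}\Big),$$

with equality at its present strategy. This is a convex function of the path flows. At the present strategy, its partial derivative equals $(D'+\epsilon)/M\le1$ for the paths in use and is no smaller for any other path. Hence the player is playing a best response, and $\mathbf v$ is an equilibrium.

*Step 5: the ratio.* The threat gives $\tilde Z(\mathbf v)\ge2DK$. Let $\mathbf w$ be the profile in which the main players use their paths $Q_k$ and the auxiliary players play as before.

Under the true flows, a main player of group $g$ pays at most $Y+o(1)$ per unit. Group $g'$ now uses only $E_g$ and its own connectors. So under the threat, the links of $Q_k$ with label $(i,j(k))$ carry $u_i+\epsilon$, and the player pays at most $Y'+o(1)$ per unit. The auxiliary players pay at most $r\eta(D')^2/M\le r\eta$ in total. Therefore

$$\tilde Z(\mathbf w)\le2D\max\{Y,Y'\}+o(1).$$

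By (3.6), the PA exceeds $R'$ for small $\epsilon$ and $\eta$. This proves Theorem 3.1. □

### 3.4 Evaluating the Bound

**Corollary 3.4.** *$R(\mathcal C,\kappa)$ is finite if and only if there is a constant $\Delta$ such that $\ell(2s)\le\Delta\ell(s)$ for all $\ell\in\mathcal C$ and $s>0$.*

*Proof.* The sample with the single entry $(\ell,s,s,s)$ has $X\le F$, which proves necessity. Conversely, given $\Delta$, we have $\ell(x+u)\le\Delta(\ell(x)+\ell(u))$. By considering whether $x\le2^Ny$, we also obtain

$$y\ell(x)\le\Delta^Ny\ell(y)+2^{-N}x\ell(x).$$

Thus $F\le\Delta Y'+\Delta^{N+1}Y+2^{-N}\Delta\kappa F$, and it suffices to take $2^N>\Delta\kappa$. □

**Theorem 3.5.** *$R(\mathcal P_p,\kappa)=(1+\Phi)^p$, where $\Phi$ is the positive root of $\Phi^{p+1}=\kappa(1+\Phi)^p$. Moreover, $\kappa<\Phi\le\kappa+p$.*

*Proof.* The equation reads $\Phi=\kappa(1+1/\Phi)^p$, and its right side decreases in $\Phi$. So the root is unique and exceeds $\kappa$. It is at most $\kappa+p$ because

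$$\Big(1+\frac1{\kappa+p}\Big)^p\le\prod_{i=0}^{p-1}\Big(1+\frac1{\kappa+i}\Big)=\frac{\kappa+p}{\kappa}.$$

The single entry $(s^p,\Phi,1,1)$ has $Y=Y'=1$, $F=(1+\Phi)^p$ and $X=\kappa F$. This proves the lower bound.

For the upper bound, let $q\in\{0,\dots,p\}$. Convexity and Young's inequality give

$$(x+u)^q\le(1+\Phi)^{q-1}\big(u^q+\Phi^{1-q}x^q\big),\qquad yx^q\le\frac{\Phi^q}{q+1}y^{q+1}+\frac{q}{(q+1)\Phi}x^{q+1}.$$

Consequently,

$$y(x+u)^q\le(1+\Phi)^{q-1}\Big(yu^q+\frac{\Phi}{q+1}y^{q+1}+\frac{q}{(q+1)\Phi^q}x^{q+1}\Big).$$

Since $\Phi>1$, the coefficients of $yu^q$, $y^{q+1}$ and $x^{q+1}$ are all nondecreasing in $q$. We may therefore replace them by their values at $q=p$. Sum over all monomials of a sample with $X\le\kappa F$, and use $\kappa(1+\Phi)^{p-1}/\Phi^p=\Phi/(1+\Phi)$. This gives

$$F\le(1+\Phi)^{p-1}\,\frac{p+1+\Phi}{p+1}\max\{Y,Y'\}+\frac{p\,\Phi}{(p+1)(1+\Phi)}F,$$

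which rearranges to $F\le(1+\Phi)^p\max\{Y,Y'\}$. □

**Remark.** For affine costs, the exact value is

$$\frac{2+\kappa+\sqrt{\kappa^2+4\kappa}}2.$$

This is the expression in the final remark of [9], with $\kappa$ in place of the degree of asymmetry $c^2$. It equals $2.618\ldots$ for a box. For any ellipsoid in $R^r_+$ it is at most $2+\sqrt3$, in every dimension.

For polynomial costs the loss consists of actual congestion. If the construction starts from the entry $(s^p,\Phi,1,1)$, then $Z(v;\theta^\circ)\ge2DX/\kappa$, and $X/\kappa$ is arbitrarily close to $(1+\Phi)^p$. So the constant in $Z(v;\theta)\le(1+\Phi)^p\tilde Z_s$ cannot be lowered either.

The upper bound has two immediate extensions. For $n$ players, (2.3) gives $X\le\sum_kZ(v;\theta^k)\le n\tilde Z(\mathbf v)$, so $\kappa$ may be replaced by $\min\{\kappa,n\}$. The bound also holds in expectation for any finitely supported coarse correlated equilibrium of the costs (1.1). To see this, join the samples of the profiles in the support, weighted by their probabilities. □

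## 4 The Price of Anarchy under Particular Uncertainty Models

The construction in Section 3 gives different players different fears. In this section all players use the same uncertainty model, and their admissible routes are prescribed.

### 4.1 Uncertainty in the Costs Only

**Theorem 4.1.** *Let $\mathcal C=\mathcal P_p$ and $V_k=\{v^{-k}\}$ for all $k$. For every $U$ satisfying Assumption 2.1(c), the supremum $\varrho$ of the PA satisfies*

$$\tfrac12(\kappa/4)^p\le\varrho\le(\kappa+p+1)^p.$$

*If $U$ is a budget set, then $\varrho\ge\kappa^p$.*

*Proof.* The upper bound follows from Theorems 3.1 and 3.5.

For the lower bound, take a positive rational $\phi<\kappa/4$. By (2.4), there is a positive rational probability vector $\pi$ with $\phi h(\pi)<1/4$. Apply Lemma 3.2 to the entry $(s^p,\phi,1,1)$, and let $P_k$ and $Q_k$ be the only admissible routes. Add to each $P_k$ a private link of constant cost $\theta_{j(k)}K$, where $K=\phi^p/2$.

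Let all players use $P_k$. A player of type $j$ has the worst-case unit cost

$$N=\max_{\theta\in U}\big(\phi^{p+1}\pi^\top\theta+K\theta_j\big)\ge K.$$

At a maximizer $\theta$ we have $N<K/2+K\theta_j$. In this scenario $Q_k$ costs

$$\theta_j\phi^p=2K\theta_j>2N-K\ge N.$$

The gap does not depend on $\epsilon$. By Lemma 3.3, the profile is an equilibrium for small $\epsilon$. If all players use $Q_k$ instead, each has worst-case unit cost $1$. So the PA is at least $\phi^p/2$, and we let $\phi\to\kappa/4$.

For a budget set, take $\pi=e/r$ and a positive rational $\phi<\kappa$, and omit the private links. Every $\theta\in U$ with $e^\top\theta=\Gamma$ is then a maximizer, and one of these has $\theta_j=1$. For that scenario, $P_k$ costs $\phi^{p+1}/\kappa$ and $Q_k$ costs $\phi^p$, which is larger. The same argument gives a PA of at least $\phi^{p+1}/\kappa$, and we let $\phi\to\kappa$. □

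Thus, for fixed $p$, a family of cost uncertainty sets admits a uniform bound on the PA if and only if $\kappa$ is bounded on that family.

### 4.2 Additive Uncertainty in the Opponents' Strategies

Let

$$\beta_p=\max_{0\le s\le1}s(1-s)^{1/p}=p\,(p+1)^{-(p+1)/p},\qquad\omega_p=\frac1{1-\beta_p}.$$

The first formula shows that $\beta_p$ increases with $p$. The number $\omega_p$ is the exact PA of nonatomic games with costs in $\mathcal P_p$ and complete information [14]. As in [9], we measure the size of the players by their largest share $\bar\alpha$ of a link flow in the comparison profile.

**Theorem 4.2.** *Let the link costs be known functions in $\mathcal P_p$, and let $V_k=v^{-k}+B_k$, where $B_k$ is compact and contains $0$.*

(a) *Let $\mathbf v$ be an equilibrium, and let $\mathbf w$ satisfy $w^k\le\bar\alpha w$ for all $k$, where $\bar\alpha<1-\beta_p$. Then*

$$\tilde Z(\mathbf v)\le\frac{\omega_p^{\,p-1}}{1-\beta_p/(1-\bar\alpha)}\,\tilde Z(\mathbf w).$$

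*The factor tends to $\omega_p^{\,p}$ as $\bar\alpha\to0$.*

(b) *For all $\bar\alpha,\varepsilon>0$ there are such a game and such profiles with $\tilde Z(\mathbf v)\ge(\omega_p^{\,p}-\varepsilon)\tilde Z(\mathbf w)>0$. In this game every link has cost $s^p$, and all players have the same set $B=\{\delta\mid\|\delta\|_2\le\rho,\ e^\top\delta=0\}$.*

*Proof.* (a) Suppose that Player $k$ alone switches to its strategy in $\mathbf w$, and let $\delta^k\in B_k$ attain its worst-case cost. The load on link $a$ in this scenario is at most

$$(w_a+\delta_a^k)_++\xi_a,\qquad\text{where }\ \xi_a=\big(v_a-(1-\bar\alpha)w_a\big)_+.$$

For $1\le q\le p$ and $u,\xi\ge0$, convexity gives

$$(u+\xi)^q\le\omega_p^{\,p-1}u^q+\beta_p^{1-q}\xi^q.$$

Maximizing over $w_a$ and using $\beta_q\le\beta_p$, we also have

$$w_a\xi_a^q\le\frac{\beta_q^{\,q}}{1-\bar\alpha}\,v_a^{q+1}\le\frac{\beta_p^{\,q}}{1-\bar\alpha}\,v_a^{q+1}.$$

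Constant terms are covered by $1\le\omega_p^{\,p-1}$. Sum over monomials, links and players. The equilibrium condition and (2.3) yield

$$\tilde Z(\mathbf v)\le\omega_p^{\,p-1}\tilde Z(\mathbf w)+\frac{\beta_p}{1-\bar\alpha}\tilde Z(\mathbf v),$$

which proves (a).

(b) Take $m$ links and the radius $\rho=(p+1)\big((p+1)^{1/p}-1\big)$. To each link $a$ attach $N$ players of demand $1/N$. Their admissible routes are $\{a\}$ and all sets of $p+1$ links that do not contain $a$. In *strategy $\sigma$*, a player sends a share $\sigma\in[0,1]$ on $\{a\}$ and spreads the rest evenly over its other routes.

A player's worst-case cost is continuous, and it is convex in the player's own flow. If all opponents use strategy $\sigma$, this cost is invariant under permutations of the links other than $a$. By averaging, the player has a best response of the form $\sigma'$. Kakutani's theorem on $[0,1]$ then gives an equilibrium $\mathbf v$ in which all players use the same $\sigma$. Every link carries the load $x=p+1-p\sigma$.

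Suppose that one player switches to $\sigma'$. This changes each load by at most $1/N$. Per unit of demand, the player puts $O(1/m)$ on each link other than $a$. Since $\sum_b|\delta_b|\le\rho\sqrt m$, perturbations on these links change its unit cost by $O(m^{-1/2})$. On link $a$, the largest perturbation in $B$ is $\rho\sqrt{1-1/m}$. Its worst-case unit cost is therefore

$$\sigma'(x+\rho)^p+(1-\sigma')(p+1)x^p+o(1)$$

as $m,N\to\infty$, uniformly in $\sigma$ and $\sigma'$. Comparing $\sigma'=\sigma$ with $\sigma'=0$ gives

$$\sigma\big[(x+\rho)^p-(p+1)x^p\big]\le o(1).$$

The left side is continuous in $\sigma$. It is positive on $(0,1]$, because there $x<p+1$. Hence $\sigma\to0$, and

$$\tilde Z(\mathbf v)\ge mx^{p+1}=m\big((p+1)^{p+1}-o(1)\big).$$

Let $\mathbf w$ be the profile in which all players use strategy $1$. Then $w^k\le w/N$ and $0<\tilde Z(\mathbf w)\le m(1+\rho)^p$. Finally,

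$$1+\rho=(p+1)^{(p+1)/p}(1-\beta_p),$$

so $(p+1)^{p+1}/(1+\rho)^p=\omega_p^{\,p}$. □

**Remark.** For small players and affine costs, additive uncertainty leaves the bound $4/3$ unchanged. For quartic costs it raises the bound from $2.15$ to $21.4$, while the general model with $\kappa=1$ gives $277.0$. As $p\to\infty$, both $\omega_p^{\,p}$ and the value (1.2) with $\kappa=1$ have the form $((1+o(1))\,p/\ln p)^p$. □

### 4.3 Euclidean Balls Truncated by Nonnegativity

Assumptions 3.7(a) and 3.9(a) of [9] also require the perturbed flows to be nonnegative. This seemingly minor change can destroy domination, and with it every constant bound.

**Property 4.3.** *Let $V_k=\{z\ge0\mid\|z-v^{-k}\|_2\le1,\ e^\top z=e^\top v^{-k}\}$. For every $M$ there is a two-player game on $2M$ parallel links, with known linear costs and player-specific admissible links, whose PA is at least $\sqrt{M/8}$.*

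*Proof.* Take $M$ links of cost $s$ and $M$ free links. Player 1 has demand $1$ and may use only the costly links. Player 2 has demand $M$ and may use all links.

Let Player 2 spread its demand evenly over the free links, and let Player 1 play a best response. This is an equilibrium. The set $V_1$ allows $1/\sqrt{2M}$ to be removed from each free link and added to each costly link. So $\tilde Z\ge1/\sqrt{2M}$.

Now let Player 2 use a single free link, and let Player 1 spread its demand evenly. Only one link can lose flow in a perturbation, and it loses at most $1$. So $\tilde Z\le2/M$, and the claim follows. □

## 5 Conclusions

For separable link costs and strategy uncertainty satisfying domination, we determined the worst-case price of anarchy of robust Nash-Cournot games, measured in worst-case costs. The bound is independent of the size of the strategy uncertainty, and the cost uncertainty enters only through its degree of non-rectangularity. Property 4.3 shows that domination cannot simply be dropped.

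We have not determined the exact constants for two narrower models: cost uncertainty alone, and additive uncertainty with large players and nonlinear costs. For polynomial costs, the first is bracketed by Theorem 4.1. The second, with known costs, lies between $\omega_p^{\,p}$ and the value (1.2) with $\kappa=1$. Nonseparable costs are outside the scope of this paper.

## References

[1] M. Aghassi and D. Bertsimas, Robust game theory, *Math. Program.* 107 (2006) 231–273.

[2] S. Aland, D. Dumrauf, M. Gairing, B. Monien and F. Schoppmann, Exact price of anarchy for polynomial congestion games, *SIAM J. Comput.* 40 (2011) 1211–1233.

[3] B. Awerbuch, Y. Azar and A. Epstein, The price of routing unsplittable flow, in *Proceedings of the 37th Annual ACM Symposium on Theory of Computing*, 2005, pp. 57–66.

[4] R. Banner and A. Orda, Bottleneck routing games in communication networks, *IEEE J. Sel. Areas Commun.* 25 (2007) 1173–1179.

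[5] D. Bertsimas, V. Goyal and X.A. Sun, A geometric characterization of the power of finite adaptability in multistage stochastic and adaptive optimization, *Math. Oper. Res.* 36 (2011) 24–54.

[6] K. Bhawalkar, M. Gairing and T. Roughgarden, Weighted congestion games: the price of anarchy, universal worst-case examples, and tightness, *ACM Trans. Econ. Comput.* 2 (2014), Article 14.

[7] I. Caragiannis, A. Fanelli, N. Gravin and A. Skopalik, Approximate pure Nash equilibria in weighted congestion games: existence, efficient computation, and structure, *ACM Trans. Econ. Comput.* 3 (2015), Article 2.

[8] A. Feik, N. Lanzetti, S. Bolognani, F. Dörfler and D. Paccagnan, Strategically robust aggregative games, arXiv:2604.23669, 2026.

[9] D. Han, H.K. Lo, J. Sun and H. Yang, Second-order cone reformulation and the price of anarchy of a robust Nash-Cournot game, *Pac. J. Optim.* 6 (2010) 211–226.

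[10] S. Hayashi, N. Yamashita and M. Fukushima, Robust Nash equilibria and second-order cone complementarity problems, *J. Nonlinear Convex Anal.* 6 (2005) 283–296.

[11] P. Kleer and G. Schäfer, The impact of worst-case deviations in non-atomic network routing games, arXiv:1605.01510, 2016.

[12] R. Meir and D. Parkes, Congestion games with distance-based strict uncertainty, arXiv:1411.4943, 2014.

[13] E. Nikolova and N.E. Stier-Moses, A mean-risk model for the traffic assignment problem with stochastic travel times, *Oper. Res.* 62 (2014) 366–382.

[14] T. Roughgarden, The price of anarchy is independent of the network topology, *J. Comput. System Sci.* 67 (2003) 341–364.

[15] T. Roughgarden, Intrinsic robustness of the price of anarchy, *J. ACM* 62 (2015), Article 32.

[16] T. Roughgarden and F. Schoppmann, Local smoothness and the price of anarchy in splittable congestion games, *J. Econom. Theory* 156 (2015) 317–342.

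[17] S. Sekar, L. Zheng, L.J. Ratliff and B. Zhang, Uncertainty in multi-commodity routing networks: when does it help?, arXiv:1709.08441, 2017.
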